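# A Polynomial Convergence Radius for the Lagrange–SQP–Newton Method in Phase Field Control under Growth and Stabilizability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the local quadratic convergence of the Lagrange–SQP–Newton method for the distributed control of a phase field system depends on the interface thickness, the relaxation time and the other parameters. At a solution that satisfies a quadratic growth condition and a stabilizability condition, the inverse convergence radius and the error constant are bounded by a fixed power of the parameters, their reciprocals and the constants in these two conditions. The earlier analysis gives exponential bounds. The subproblems are restricted to a ball around the current iterate, which can be omitted under the classical strong second order condition.

The stabilizability condition is proved, with a polynomial constant, for problems without control constraints. It is also proved for constrained problems whose optimal phase function obeys a spectral estimate. Without control constraints, the growth condition at the global minimizer holds with a polynomial constant, with high probability, after a small random perturbation of the target. One example shows that stabilizability cannot be omitted. Another shows that the SQP method in the control variable alone can break down at an exponentially small distance from the solution.

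**Key words** Lagrange–SQP–Newton method, phase field equation, thin interfaces, convergence radius, quadratic growth, control constraints.

**AMS subject classifications** 49M37, 49K20, 49K40

## 1 Introduction

We estimate the region in which the Lagrange–SQP–Newton method converges quadratically when it is used to control a solidification process with a thin interface. The temperature $u$ and the phase function $\varphi$ obey Caginalp's system [6],

$$u_t+\tfrac{\ell}{2}\varphi_t=\kappa\Delta u+f, \tag{1.1}$$

$$\tau\varphi_t=\xi^2\Delta\varphi+g(\varphi)+2u \tag{1.2}$$

in $Q=\Omega\times(0,T)$, where $g(z)=az+bz^2-cz^3$, together with

$$\partial_nu=\partial_n\varphi=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=u_0,\quad\varphi(0)=\varphi_0 . \tag{1.3}$$

The control $f$ belongs to $\mathcal F_{ad}=\{f\in L^2(Q)\mid f\in F\text{ a.e.}\}$, where $F$ is a closed, possibly unbounded interval. A triple $v=(u,\varphi,f)$ with these properties is called feasible. Problem (P) is to minimize

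$$J(v)=\int_Q\frac\alpha2(u-u_d)^2+\frac\beta2(\varphi-\varphi_d)^2+\frac\gamma2f^2\,dx\,dt \tag{1.4}$$

over all feasible $v$.

Heinkenschloss and Tröltzsch [18, Theorem 6.1], building on Alt [1], proved that the Lagrange–SQP–Newton method for (P) converges locally quadratically. They assume that the Hessian of the Lagrangian is coercive on all solutions of the linearized state equation. Their $L^\infty$ estimate for the controls also requires a bounded $F$.

Later work on parabolic problems weakened the second order condition and the localization of the subproblems [24, 20]. The strongest results of this kind known to us are due to Casas and Mateos, who assume a no-gap second order condition and strict complementarity. They treat the Lagrange–Newton method for a bilinear boundary control problem in [8], and an SQP method in the control variable alone in [9]. In finite dimensions strict complementarity is not needed [4].

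These theorems concern one fixed problem. In the sharp interface scalings of (1.1), (1.2), however, $\tau$, $\xi$ and the coefficients of $g$ are powers of a small interface thickness [7]. The analysis in [18] bounds the linearized state equation by Gronwall's inequality, so the radius it guarantees is exponentially small in $1/\tau$. The explicit estimates recently obtained for Newton's method in the control of ordinary differential equations [15] contain exponential factors of the same origin.

For discretization errors, such factors have been removed by means of spectral estimates [11, 7]. See [14, 2] and, for the control of the Allen–Cahn equation, [12]. We know of no corresponding result for the convergence radius of an SQP method.

The purpose of this paper is to prove one. Let $N$ bound the parameters, their reciprocals, the data, the $L^2$ norm of the optimal control, and the constant in a stabilizability condition (S). Let $\sigma$ be the constant in a quadratic growth condition (G). Both conditions are stated in Section 3. Let $\lambda=(p,\psi)$ denote the multipliers, and let the subscripts $*,c,+$ mark the solution, the current iterate and the new iterate. For $q\in[2,\infty)$ and targets in $L^q$, set

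$$\omega=\|\varphi_c-\varphi_*\|_{L^{3q}}+\|\psi_c-\psi_*\|_{L^{3q}} .$$

We show that $\omega\le\sigma/(CN^m)$ implies

$$\|(u_+,\varphi_+,\lambda_+)-(u_*,\varphi_*,\lambda_*)\|_{W^{2,1}_q}+\|f_+-f_*\|_{L^\infty}\le\frac{CN^m}{\sigma}\,\|\varphi_c-\varphi_*\|_{L^{3q}}\;\omega . \tag{1.5}$$

Here $m$ is an absolute constant and $C$ depends only on $\Omega$, $T$ and $q$. The new iterate is any global solution of the quadratic subproblem restricted to a ball of suitable polynomial radius around $\varphi_c$. This restriction does not involve the unknown solution and is inactive at the new iterate. Under the second order condition of [18] it can be dropped.

For a fixed problem, (S) always holds once $N$ is large. Hence our result contains [18, Theorem 6.1], with weaker norms on the right and with no boundedness of $F$. For the restricted subproblems it also covers the no-gap condition without strict complementarity. Its main content, however, is the dependence on $N$, about which we prove the following.

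* Condition (S) holds with a polynomial constant if $F=\mathbb R$, however unstable the optimal trajectory is. For arbitrary $F$ it does so if $\varphi_*$ obeys the usual spectral estimate. That estimate may be relaxed where the constraints are inactive (Theorem 3.1).
* If $F=\mathbb R$ and $\varphi_d$ is perturbed by a small random function, then with probability at least $1-\delta$ the global minimizer is unique and (1.5) holds there with $q=2$ and $\sigma=\delta$. No second order condition is assumed (Corollary 6.2).
* For $F=[0,1]$ the radius can be exponentially small in $1/\tau$, although the second order condition of [18] holds with constant one. So (S) cannot be omitted. For $F=\mathbb R$, the method of [9] can be undefined at a control exponentially close to the solution (Theorem 6.3).

The exponent $m$ produced by our proofs is large, and we do not compute it. All convergence results are local.

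The proof never solves the linearized state equation for a given control in a quantitative step. Residuals are absorbed instead by a bounded control that acts only where the constraints are inactive. The use of stabilizability in place of stability to bound an optimality system is known from long horizon problems [17]. It also reflects the familiar advantage of simultaneous methods over single shooting for unstable dynamics.

Section 2 contains the estimates for the differential equations. Section 3 introduces (S) and (G) and gives sufficient conditions for them. The subproblem is described in Section 4 and estimated in Section 5. The convergence theorem and the examples follow in Section 6.

We fix $T>0$ and $q\in[2,\infty)$, and assume throughout that the following hold with some $N\ge2$.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain of class $C^2$.

**(A2)** The numbers $\kappa,\ell,\tau,\xi,\alpha,\beta,\gamma$ lie in $[1/N,N]$. The functions $a,b,c\in L^\infty(Q)$ satisfy $|a|,|b|\le N$ and $1/N\le c\le N$. The interval $F$ meets $[-N,N]$.

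**(A3)** $\partial_nu_0=\partial_n\varphi_0=0$, and the norms of $u_0,\varphi_0$ in $W^2_\infty(\Omega)$ and of $u_d,\varphi_d$ in $L^q(Q)$ are at most $N$.

We write $\|\cdot\|_r$ for the norm of $L^r=L^r(Q)$ and $\langle\cdot,\cdot\rangle$ for the integral of a product over $Q$. The projection onto $F$ is $P_F$. Let $W_r$ be the space of all $z\in W^{2,1}_r(Q)$ with $\partial_nz=0$, and put

$$V_r=W_r\times W_r\times L^r,\qquad\Lambda_r=W_r\times W_r,\qquad V=V_2,\qquad\Lambda=\Lambda_2 .$$

Products carry the Euclidean combination of the norms. The subspace $V^0\subset V$ consists of all $h=(h_u,h_\varphi,h_f)$ with $h_u(0)=h_\varphi(0)=0$. The subspace $\Lambda^0\subset\Lambda$ consists of all $\lambda$ with $\lambda(T)=0$.

The letter $C$ denotes constants that depend only on $\Omega,T,q$. **The letter $K$ denotes numbers of the form $CN^m\ge1$ with an absolute exponent $m$.** Both may change from line to line, whereas $K_0,K_1,\dots$ are fixed numbers of this form. Our hypotheses remain true when $N$ is increased, and replacing $N$ by some $K$ does not change the meaning of this convention.

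## 2 Polynomial Bounds for the State Equation and Its Linearization

We use the continuous imbeddings

$$W_2\subset L^{10},\qquad W_r\subset L^\infty\quad(r>5/2),\qquad W_q\subset L^{3q}, \tag{2.1}$$

and the compactness of $W_2\subset L^6$; see [18, Theorem 2.2]. The third imbedding follows from the first two.

The next theorem collects known qualitative facts. Part (i) is from [19]; see [18, Theorems 2.1 and 2.3]. Part (ii) is the $L^2$ case of [18, Theorem 2.4], which applies to the backward system after reversing time.

**Theorem 2.1** *(i) For each $f\in L^2$ the system (1.1)–(1.3) has exactly one solution in $W_2\times W_2$. Problem (P) has a global minimizer.*

*(ii) Let $B\in L^3$ and $s_1,s_2\in L^2$. The system*

$$u_t+\tfrac\ell2\varphi_t-\kappa\Delta u=s_1,\qquad\tau\varphi_t-\xi^2\Delta\varphi-B\varphi-2u=s_2 \tag{2.2}$$

*has exactly one solution in $W_2\times W_2$ that vanishes at $t=0$. The system*

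$$-p_t-\kappa\Delta p-2\psi=s_1,\qquad-\tau\psi_t-\tfrac\ell2p_t-\xi^2\Delta\psi-B\psi=s_2$$

*has exactly one solution in $\Lambda^0$. Both solutions depend continuously on $(s_1,s_2)$.*

The norms of these solution operators will not enter our constants. We rely on the scalar heat equation instead. In the next lemma $K$ also depends on $r$ through $C$, but only values of $r$ determined by $q$ will occur.

**Lemma 2.2** *Let $r\in[2,\infty)$ and $\nu\in[N^{-3},N^3]$. Let $z\in W_2$ satisfy $z_t-\nu\Delta z=s\in L^r$ and $z(0)=z_0\in W^2_\infty(\Omega)$, where $\partial_nz_0=0$. Then $z\in W_r$ and*

$$\|z\|_{W_r}\le K\big(\|s\|_r+\|z_0\|_{W^2_\infty(\Omega)}\big).$$

**Proof:** See the appendix. □

**Lemma 2.3** *If $v$ is feasible and $\|f\|_2\le N$, then $\|v\|_V+\|\varphi\|_\infty\le K$. The same bound holds for every global minimizer of (P).*

**Proof:** The function $U(t)=\int_0^tu$ satisfies

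$$U_t-\kappa\Delta U=u_0+\tfrac\ell2(\varphi_0-\varphi)+\int_0^tf .$$

Testing with $U_t=u$ gives $\|u\|_2\le K(1+\|\varphi\|_2)$. Next we test (1.2) with $\varphi^3$ and discard the gradient term and the term at $t=T$, which are nonnegative. This yields

$$N^{-1}\|\varphi\|_6^6\le K+N\|\varphi\|_4^4+N\|\varphi\|_5^5+2\|u\|_2\|\varphi\|_6^3\le K\big(1+\|\varphi\|_6^5\big).$$

Hence $\|\varphi\|_6+\|u\|_2\le K$. Lemma 2.2, applied first to (1.2) and then to (1.1), gives $\|v\|_V\le K$. By (2.1) we now have $\|g(\varphi)+2u\|_{10/3}\le K$. Lemma 2.2 with $r=10/3$ then bounds $\|\varphi\|_\infty$.

Apply this result, with a larger $N$, to a constant control with value in $F\cap[-N,N]$. It shows that the optimal value is at most $K$. Global minimizers therefore satisfy $\|f\|_2\le K$, and the first assertion applies to them. □

Now fix a feasible $v_*$ with $\|f_*\|_2\le N$. For $h\in V^0$ and $\lambda=(p,\psi)\in\Lambda^0$ we define $E=(E_1,E_2)$ and $A=(A_1,A_2)$ by

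$$\begin{aligned}
E_1h&=\partial_th_u+\tfrac\ell2\partial_th_\varphi-\kappa\Delta h_u-h_f, & A_1\lambda&=-p_t-\kappa\Delta p-2\psi,\\
E_2h&=\tau\partial_th_\varphi-\xi^2\Delta h_\varphi-g'(\varphi_*)h_\varphi-2h_u,\quad & A_2\lambda&=-\tau\psi_t-\tfrac\ell2p_t-\xi^2\Delta\psi-g'(\varphi_*)\psi .
\end{aligned}$$

Lemma 2.3 gives $\|g'(\varphi_*)\|_\infty+\|g''(\varphi_*)\|_\infty\le K$. In particular $\|E_2h\|_2\le K\|h\|_V$. Integration by parts shows that

$$\langle E_1h,p\rangle+\langle E_2h,\psi\rangle=\langle h_u,A_1\lambda\rangle+\langle h_\varphi,A_2\lambda\rangle-\langle h_f,p\rangle . \tag{2.3}$$

The following estimates keep an $L^2$ norm of the solution on the right hand side. This is why their constants are polynomial.

**Lemma 2.4** *Let $r\in\{2,10/3,q\}$, let $h\in V^0$ with $E_1h=0$, and let $\lambda\in\Lambda^0$. In each of the following estimates the left hand side is finite if the right hand side is:*

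$$\|h\|_{V_r}\le K\big(\|h\|_2+\|h_f\|_r+\|E_2h\|_r\big), \tag{2.4}$$

$$\|\lambda\|_{\Lambda_r}\le K\big(\|\lambda\|_2+\|A\lambda\|_r\big), \tag{2.5}$$

$$\|p\|_\infty\le K\big(\|\lambda\|_\Lambda+\|A_1\lambda\|_{10}\big). \tag{2.6}$$

**Proof:** Let $2\le s\le r$. Lemma 2.2, applied first to $h_\varphi$ and then to $h_u$, gives

$$\|h\|_{V_s}\le K\big(\|h_u\|_s+\|h_\varphi\|_s+\|h_f\|_r+\|E_2h\|_r\big).$$

We use this for $s=2$, $s=\min\{r,10\}$ and $s=r$ in turn. By (2.1), each step bounds the first two terms on the right in the next step. This proves (2.4).

The proof of (2.5) is the same after reversing time, with $p$ treated before $\psi$. For (2.6), apply Lemma 2.2 with exponent $10$ to $-p_t-\kappa\Delta p=2\psi+A_1\lambda$. □

## 3 Optimality, Stabilizability and Growth Conditions

A feasible $v_*$ is called stationary if there is $\lambda_*=(p_*,\psi_*)\in\Lambda^0$ with

$$A_1\lambda_*=\alpha(u_*-u_d),\qquad A_2\lambda_*=\beta(\varphi_*-\varphi_d),\qquad f_*=P_F(-p_*/\gamma). \tag{3.1}$$

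Every local minimizer is stationary; see [19] and [18, Section 3]. From now on we assume:

**(A4)** $v_*$ is stationary and $\|f_*\|_2\le N$.

By Lemma 2.3, global minimizers satisfy (A4) with $K$ in place of $N$. Let

$$I=\big\{(x,t)\in Q\ \big|\ [f_*(x,t)-1/N,\ f_*(x,t)+1/N]\subset F\big\}$$

be the set on which the constraints are inactive with a margin. It may be empty. On $I$ we have $p_*+\gamma f_*=0$. Our two conditions are the following, where $\sigma\in(0,1]$.

**(S)** $\|\lambda\|_2\le N\big(\|A\lambda\|_2+\|p\|_{L^2(I)}\big)$ for all $\lambda=(p,\psi)\in\Lambda^0$.

**(G)** $J(v)\ge J(v_*)+\sigma\|v-v_*\|_V^2$ for all feasible $v$ with $\|v-v_*\|_V\le\sigma$.

Condition (S) is the dual form of stabilizability of the linearized system by controls supported in $I$. By Theorem 2.1(ii) it holds for all sufficiently large $N$. The next theorem shows when a polynomial increase of $N$ suffices.

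**Theorem 3.1** *Assume (A1)–(A4). Let $\chi\in C^2(\overline Q)$ satisfy $\partial_n\chi=0$, $\|\chi\|_{C^2}\le N^3$, and $\chi=0$ a.e. outside $I$. Let $\mu\in L^1(0,T)$ satisfy $\mu\ge0$ and $\int_0^T\mu\,dt\le\log N$. Suppose that for almost all $t$,*

$$\int_\Omega\xi^2|\nabla z|^2+\big(\chi-g'(\varphi_*)\big)z^2\,dx\ \ge\ -\tau\mu(t)\int_\Omega z^2\,dx\qquad\forall z\in H^1(\Omega). \tag{3.2}$$

*Then (S) holds with some $K$ in place of $N$. In particular this is true whenever $I=Q$, and hence whenever $F=\mathbb R$.*

**Proof:** Let $s=(s_1,s_2)\in L^2\times L^2$, and let $(\tilde u,\varphi)$ solve (2.2) with $B=g'(\varphi_*)-\chi$. Put $w=\tilde u+\frac\ell2\varphi$, and let $\mathcal N=(1-\kappa\Delta)^{-1}$ with Neumann conditions. In this proof $(\cdot,\cdot)$ and $|\cdot|$ refer to $L^2(\Omega)$.

We test $w_t+(1-\kappa\Delta)\tilde u=s_1+\tilde u$ with $\mathcal Nw$. Since $|\mathcal Nw|^2\le(w,\mathcal Nw)$, we obtain

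$$\frac12\frac{d}{dt}(w,\mathcal Nw)+|\tilde u|^2+\frac\ell2(\tilde u,\varphi)\le\frac12|\tilde u|^2+\frac12|s_1|^2+(w,\mathcal Nw).$$

Testing the second equation with $\frac\ell4\varphi$ and using (3.2) gives

$$\frac{\ell\tau}8\frac d{dt}|\varphi|^2-\frac\ell2(\tilde u,\varphi)\le(1+2\mu)\frac{\ell\tau}8|\varphi|^2+\frac{\ell}{8\tau}|s_2|^2 .$$

The coupling terms cancel in the sum. Thus $Y=\frac12(w,\mathcal Nw)+\frac{\ell\tau}8|\varphi|^2$ satisfies

$$Y'+\tfrac12|\tilde u|^2\le2(1+\mu)Y+K|s|^2,\qquad Y(0)=0 .$$

The Gronwall factor is at most $e^{2T}N^2$. Hence $\|\tilde u\|_2+\|\varphi\|_2\le K\|s\|_2$, and Lemma 2.2 gives $\|\varphi\|_{W_2}\le K\|s\|_2$.

The damping term $\chi\varphi$ can be produced through the temperature. Define

$$h=\Big(\tilde u-\tfrac12\chi\varphi,\ \ \varphi,\ \ -\tfrac12(\partial_t-\kappa\Delta)(\chi\varphi)\Big)\in V^0 .$$

Then $Eh=s$ and $\|h\|_2\le K\|s\|_2$. The first and second derivatives of $\chi$ vanish a.e. on $\{\chi=0\}$, so $h_f=0$ a.e. outside $I$. Given $\lambda\in\Lambda^0$, we choose $s=\lambda$. Then (2.3) yields

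$$\|\lambda\|_2^2\le K\|\lambda\|_2\big(\|A\lambda\|_2+\|p\|_{L^2(I)}\big).$$

Since $I$ grows with $N$, this proves (S) with $K$ in place of $N$.

If $I=Q$, we may take $\chi=N^3$ and $\mu=0$, because $g'(z)\le a+b^2/(3c)\le N^3$ for all real $z$. □

With $\chi=0$ the theorem places no restriction on the active set. In the scaling $\tau\sim\xi^2$ and with bounded $\mu$, (3.2) is then the spectral estimate known for functions that have the standard profile across a smooth interface [11]. The idea of allowing a logarithmically large integral of $\mu$, in order to pass topological changes, is from [2]. For constrained problems (3.2) is a hypothesis on $\varphi_*$, and we do not claim that all optimal states satisfy it.

The next lemma turns (S) into a right inverse of $E_2$ whose control component is bounded. Its proof uses a duality construction from controllability theory; compare [16].

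**Lemma 3.2** *Assume (A1)–(A4) and (S). Then $\|\psi_*\|_{3q}\le K$ and*

$$\|\lambda\|_\Lambda\le K\big(\|A\lambda\|_2+\|p\|_{L^2(I)}\big)\qquad\forall\lambda\in\Lambda^0 . \tag{3.3}$$

*Moreover, there is a linear map $R:L^2\to V^0$ such that $E_1R\pi=0$, $E_2R\pi=\pi$, $(R\pi)_f=0$ outside $I$, and*

$$\|R\pi\|_V+\|(R\pi)_f\|_\infty\le K\|\pi\|_2 . \tag{3.4}$$

**Proof:** Estimate (3.3) follows from (S) and (2.5). Since $p_*=-\gamma f_*$ on $I$, it gives $\|\lambda_*\|_\Lambda\le K$. This bounds $\|\psi_*\|_{3q}$ if $q\le10/3$. If $q>10/3$, then $\|A\lambda_*\|_{10/3}\le K$, and (2.5) bounds $\|\psi_*\|_\infty$.

Let $\pi\in L^2$. By (3.3) and the Lax–Milgram lemma there is a unique $\lambda=(p,\psi)\in\Lambda^0$ with

$$\langle A\lambda,A\lambda'\rangle+\int_Ipp'\,dx\,dt=\langle\pi,\psi'\rangle\qquad\forall\lambda'=(p',\psi')\in\Lambda^0,$$

and $\|\lambda\|_\Lambda\le K\|\pi\|_2$. Let $h=R\pi\in V^0$ be the solution of $Eh=(0,\pi)$ with $h_f=-\mathbf 1_Ip$.

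Comparison with (2.3) shows that $(h_u,h_\varphi)-A\lambda$ is orthogonal to the range of $A$. By Theorem 2.1(ii) this range is $L^2\times L^2$. Hence $(h_u,h_\varphi)=A\lambda$ and $\|h\|_2\le K\|\pi\|_2$. Now (2.4) bounds $\|h\|_V$. Finally $A_1\lambda=h_u$ is bounded in $L^{10}$ by $K\|\pi\|_2$, so (2.6) bounds $\|h_f\|_\infty$. □

We next expand the objective under the assumptions of Lemma 3.2. Let

$$\mathcal A=\{h\in V^0\mid E_1h=0,\ f_*+h_f\in\mathcal F_{ad}\},\qquad|h|_J^2=\alpha\|h_u\|_2^2+\beta\|h_\varphi\|_2^2+\gamma\|h_f\|_2^2,$$

$$D(h)=\langle p_*+\gamma f_*,h_f\rangle,\qquad H(h)=|h|_J^2+\langle\psi_*g''(\varphi_*),h_\varphi^2\rangle,\qquad\Phi_*(h)=D(h)+\tfrac12H(h).$$

The quadratic form $H$ is the Hessian of the Lagrangian, and its norm on $V$ is at most $K$. By (3.1), $D\ge0$ on $\mathcal A$. Also $D(R\pi)=0$ for all $\pi$. If $E_1h=0$, then (2.3) and (3.1) give

$$J(v_*+h)=J(v_*)+D(h)+\langle\psi_*,E_2h\rangle+\tfrac12|h|_J^2 . \tag{3.5}$$

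For $y\in L^3$ the map $z\mapsto\langle y,z^2\rangle$ is weakly sequentially continuous on $W_2$, and

$$|\langle y,z^2\rangle|\le\|y\|_3\|z\|_2\|z\|_6\le C\|y\|_3\|z\|_2\|z\|_{W_2}. \tag{3.6}$$

The point $v_*+h$ is feasible if and only if $h\in\mathcal A$ and $E_2h=r_g(h_\varphi)$, where $r_g(z)=\frac12g''(\varphi_*)z^2-cz^3$. On the unit ball of $W_2$, Hölder's inequality gives

$$\|r_g(z)-r_g(z')\|_2\le K\big(\|z\|_{W_2}+\|z'\|_{W_2}\big)\|z-z'\|_{W_2}. \tag{3.7}$$

Consequently, if $v_*+h$ is feasible and $d=\|h\|_V\le1/K$ with $K$ large enough, then

$$\|E_2h\|_2\le Kd^2,\qquad d\le K\|h\|_2,\qquad|J(v_*+h)-J(v_*)-\Phi_*(h)|\le Kd^3 . \tag{3.8}$$

The second estimate follows from the first and (2.4). By (3.5), the difference in the third equals $-\langle c\psi_*,h_\varphi^3\rangle$.

A direction $h\in V^0$ is called critical if $Eh=0$, $D(h)=0$, $h_f\ge0$ where $f_*$ is the left endpoint of $F$, and $h_f\le0$ where $f_*$ is the right endpoint. Part (i) of the next theorem is the standard no-gap argument; compare [10]. The hypothesis of part (ii) is that of [18].

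**Theorem 3.3** *Assume (A1)–(A4) and (S).*

*(i) If $H(h)>0$ for all critical $h\ne0$, then (G) holds for some $\sigma>0$.*

*(ii) Suppose that, with some $\sigma_*\in(0,1]$,*

$$H(h)\ge\sigma_*\|h\|_2^2\qquad\text{for all }h\in V^0\text{ with }Eh=0 . \tag{3.9}$$

*Then (G) holds with $\sigma=\sigma_*/K$, and*

$$H(h)\ge\frac{\sigma_*}K\|h\|_V^2-\frac K{\sigma_*}\|E_2h\|_2^2\qquad\text{for all }h\in V^0\text{ with }E_1h=0 . \tag{3.10}$$

**Proof:** (i) Otherwise there are feasible points $v_*+h_k$ with $0<d_k=\|h_k\|_V\le1/k$ and $J(v_*+h_k)-J(v_*)<d_k^2/k$. We may assume that $w_k=h_k/d_k$ converges weakly to some $w$. By (3.8), $Ew_k\to0$ and

$$D(w_k)/d_k+\tfrac12H(w_k)\le1/k+Kd_k .$$

Since $D(w_k)\ge0$ and $H(w_k)$ is bounded, we get $D(w_k)\to0$ and $\limsup H(w_k)\le0$. Thus $w$ is critical and $H(w)\le0$, so $w=0$. The second term in $H(w_k)$ then tends to zero, and therefore $|w_k|_J\to0$. This contradicts the bound $1\le K\|w_k\|_2$ from (3.8).

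(ii) Let $d=\|h\|_V$, $r=\|E_2h\|_2\le Kd$ and $k=h-RE_2h$. Then $Ek=0$, so (3.9) and (2.4) give $H(k)\ge\sigma_*\|k\|_V^2/K$. Since $\|h-k\|_V\le Kr$, it follows that $H(h)\ge\sigma_*d^2/K-Kdr$. Young's inequality yields (3.10).

If $v_*+h$ is feasible and $d\le1/K$, then (3.8) and (3.10) give

$$J(v_*+h)-J(v_*)\ge\sigma_*d^2/K-Kd^4/\sigma_*-Kd^3 .$$

For $d\le\sigma_*/K$ with a larger $K$, the last two terms are at most half the first. □

We now show that a polynomial growth constant is typical. Let $\zeta_1,\zeta_2,\dots$ be an orthonormal basis of $L^2(Q)$ consisting of Neumann eigenfunctions of $-\Delta-\partial_t^2$ on $Q$, ordered by their eigenvalues. Let $\vartheta_1,\vartheta_2,\dots$ be independent and uniformly distributed on $[-1,1]$, and set

$$\varphi_d^\vartheta=\varphi_d+\frac1N\sum_{j\ge1}\frac{\vartheta_j}{j}\,\zeta_j . \tag{3.11}$$

The perturbation has $L^2$ norm at most $2/N$.

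In finite dimensions, the generic validity of second order conditions goes back to [23]. The quantitative argument below is a continuous version of the isolation lemma [22] and of its use in smoothed analysis [3].

**Theorem 3.4** *Assume (A1)–(A3) with $q=2$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, problem (P) with target $\varphi_d^\vartheta$ has exactly one global minimizer $v_*$, and this minimizer has the following property. If the perturbed problem satisfies (A1)–(A4) and (S) at $v_*$ with some $N_*\ge N$ in place of $N$, then (G) holds with $\sigma=\delta/(CN_*^m)$.*

**Proof:** (i) *The exceptional event.* Let $J_0$ be the objective with $\varphi_d=0$. For $y\in L^2$ put

$$\mathcal W(y)=\max\{\beta\langle\varphi,y\rangle-J_0(v)\mid v\text{ feasible}\}.$$

The maximizers are the global minimizers of (P) with target $y$. The function $\mathcal W$ is convex, and each maximizer provides the subgradient $\beta\varphi$. By Lemma 2.3 there is $L\in[1,K]$ that bounds $\beta\|\varphi\|_2$ for all maximizers with $\|y\|_2\le N+3$. Hence $\mathcal W$ is $L$-Lipschitz on this ball.

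Set $\Theta_j=6LNj^3/\delta$. Let $\mathcal B_j$ be the event that

$$\mathcal W(\varphi_d^\vartheta+t\zeta_j)+\mathcal W(\varphi_d^\vartheta-t\zeta_j)-2\mathcal W(\varphi_d^\vartheta)>2\Theta_jt^2\qquad\text{for some }t\in(0,1].$$

It is open in the product topology, hence measurable.

Fix all $\vartheta_i$ with $i\ne j$, and regard $\mathcal W(\varphi_d^\vartheta)$ as a convex function of $s=\vartheta_j/(Nj)$, extended by the same formula to $s\in(-2,2)$. Its second derivative is a measure $\nu\ge0$ of mass at most $2L$. The second difference above is at most $t\,\nu((s-t,s+t))$. On $\mathcal B_j$, therefore, the Hardy–Littlewood maximal function of $\nu$ exceeds $\Theta_j$ at $s$.

By the weak type inequality, such points $s$ form a set of measure at most $6L/\Theta_j$. The density of $s$ is at most $Nj/2$, so $\mathcal B_j$ has probability at most $\delta/(2j^2)$. With probability at least $1-\delta$, no $\mathcal B_j$ occurs. We assume this from now on.

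(ii) *Growth in each coordinate.* Let $y=\varphi_d^\vartheta$, let $v_*$ be a global minimizer, and let $|t|\le1$. The bound on the second difference and the subgradient inequality for $\mathcal W(y-t\zeta_j)$ give

$$\mathcal W(y+t\zeta_j)\le\mathcal W(y)+\beta t\langle\varphi_*,\zeta_j\rangle+2\Theta_jt^2 .$$

For any feasible $v$, the left hand side is at least $\mathcal W(y)-J(v)+J(v_*)+\beta t\langle\varphi,\zeta_j\rangle$. With $x_j=\langle\varphi-\varphi_*,\zeta_j\rangle$ we obtain

$$J(v)-J(v_*)\ge\beta tx_j-2\Theta_jt^2 .$$

If $\beta\|\varphi-\varphi_*\|_2\le4\Theta_1$, we may take $t=\beta x_j/(4\Theta_j)$. Then

$$J(v)-J(v_*)\ge\frac{\delta}{Kj^3}\,x_j^2\qquad\text{for all }j. \tag{3.12}$$

Since $4\Theta_1\ge\max\{2L,\beta\}$, this applies to every global minimizer $v$ and to every feasible $v$ with $\|\varphi-\varphi_*\|_2\le1$. All global minimizers thus have the same $\varphi$. By (1.2) and (1.1) they coincide.

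(iii) *Growth in $V$.* In this step $K$ refers to $N_*$. Let $v=v_*+h$ be feasible with $d=\|h\|_V\le1/K$. By (3.8), (3.6), $D(h)\ge0$ and Young's inequality, there is $K_1$ with

$$J(v)-J(v_*)\ge d^2/K_1-K_1\|h_\varphi\|_2^2 .$$

Because $n+1\le4$, Weyl's law shows that the $j$th eigenvalue is at least $j^{1/2}/C$ for $j\ge2$. Since $W_2\subset H^1(Q)$, it follows that

$$\|h_\varphi\|_2^2\le\sum_{j\le M}x_j^2+CM^{-1/2}d^2 .$$

Choose an integer $M\le K$ with $CM^{-1/2}\le1/(2K_1^2)$. Then (3.12) gives

$$\frac{d^2}{2K_1}\le J(v)-J(v_*)+K_1\sum_{j\le M}x_j^2\le\Big(1+\frac{KM^4}\delta\Big)\big(J(v)-J(v_*)\big).$$

This is (G) with $\sigma=\delta/K$. □

## 4 The Subproblem of the Lagrange–SQP–Newton Method

Since $J$ is quadratic, the subproblem of [18, Section 4] depends on the current iterate only through $\varphi_c$ and $\psi_c$, apart from an additive constant. For $\varphi_c,\psi_c\in L^{3q}$ it reads

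$$\text{(QP)}\qquad\text{minimize}\quad J(v)+\tfrac12\langle\psi_cg''(\varphi_c),(\varphi-\varphi_c)^2\rangle$$

over $v\in V$, subject to (1.1), (1.3), $f\in\mathcal F_{ad}$ and

$$\tau\varphi_t=\xi^2\Delta\varphi+g(\varphi_c)+g'(\varphi_c)(\varphi-\varphi_c)+2u . \tag{4.1}$$

Under (G) alone, (QP) need not be convex. We denote by $(\mathrm{QP}_\rho)$ the same problem with the additional constraint $\|\varphi-\varphi_c\|_2\le\rho$.

With $e=\varphi_c-\varphi_*$ we define

$$\begin{aligned}
B_c&=g'(\varphi_c)-g'(\varphi_*)&&=g''(\varphi_*)e-3ce^2,\\
\Gamma_c&=\psi_cg''(\varphi_c)-\psi_*g''(\varphi_*)&&=(\psi_c-\psi_*)g''(\varphi_c)-6c\psi_*e,\\
\pi_s&=g(\varphi_c)-g(\varphi_*)-g'(\varphi_c)e&&=-\tfrac12g''(\varphi_*)e^2+2ce^3,\\
\pi_a&=\psi_*B_c-\psi_cg''(\varphi_c)e&&=3c\psi_*e^2-(\psi_c-\psi_*)g''(\varphi_c)e .
\end{aligned}$$

The current error is measured by

$$\omega=\|e\|_{3q}+\|\psi_c-\psi_*\|_{3q},\qquad\eta=\|e\|_{3q}\,\omega\le\omega^2 .$$

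**Lemma 4.1** *Assume (A1)–(A4), (S) and $\omega\le1$. The point $v_*+h$ is feasible for (QP) if and only if*

$$h\in\mathcal A,\qquad E_2h=B_ch_\varphi+\pi_s . \tag{4.2}$$

*On this set the objective of (QP) differs by a constant from*

$$\Phi_c(h)=\Phi_*(h)+\tfrac12\langle\Gamma_c,h_\varphi^2\rangle+\langle\pi_a,h_\varphi\rangle . \tag{4.3}$$

*Furthermore,*

$$\|\psi_cg''(\varphi_c)\|_{3q/2}\le K,\qquad\|B_c\|_{3q/2}+\|\Gamma_c\|_{3q/2}\le K\omega,\qquad\|\pi_s\|_q+\|\pi_a\|_q\le K\eta . \tag{4.4}$$

**Proof:** Subtracting the state equations for $v_*$ gives (4.2). Insert (4.2) into (3.5) and add $\frac12\langle\psi_cg''(\varphi_c),(h_\varphi-e)^2\rangle$. The terms that depend on $h$ are those in (4.3). The bounds follow from the right hand expressions in the definitions, Hölder's inequality, and $\|\psi_*\|_{3q}+\|g''(\varphi_c)\|_{3q}\le K$. □

By Theorem 2.1(ii), the solution of the equations in (4.2) is a continuous affine function of $h_f\in L^2$. The usual first order argument therefore applies to any local minimizer $v_+$ of (QP). It gives $f_+=P_F(-p_+/\gamma)$, where the new multiplier $\lambda_+\in\Lambda^0$ is the unique solution of

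$$A_1\lambda_+=\alpha(u_+-u_d),\qquad A_2\lambda_+=B_c\psi_++\psi_cg''(\varphi_c)(\varphi_+-\varphi_c)+\beta(\varphi_+-\varphi_d). \tag{4.5}$$

## 5 Stability of the Quadratic Problem

Throughout this section we assume (A1)–(A4), (S) and (G). We first transfer the growth of $J$ to the model $\Phi_*$, allowing a residual in the phase equation.

**Lemma 5.1** *There is $K_2$ such that every $h\in\mathcal A$ with $\|h\|_V\le\sigma/K_2$ satisfies*

$$\Phi_*(h)\ge\frac\sigma2\|h\|_V^2-\frac K\sigma\|E_2h\|_2^2 .$$

**Proof:** Let $h\ne0$, and put $d=\|h\|_V$, $r=\|E_2h\|_2$ and $\theta=r+d^2$. Then $\theta\le Kd$, so all smallness requirements below are met if $K_2$ is large enough. Let $K_3$ be a common constant for (3.4) and (3.7), and set $s=4NK_3^2\theta\in(0,1)$.

(i) *A feasible point near $v_*+h$.* On the ball $\|\pi\|_2\le4K_3\theta$ define

$$h(\pi)=(1-s)h+R\pi,\qquad\Psi(\pi)=r_g\big(h(\pi)_\varphi\big)-(1-s)E_2h .$$

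We have $\|h(\pi)\|_V\le d+4K_3^2\theta\le1$, and hence

$$\|\Psi(\pi)\|_2\le r+2K_3d^2+32K_3^5\theta^2\le4K_3\theta .$$

The Lipschitz constant of $\Psi$ is at most $2K_3^2(d+4K_3^2\theta)\le\frac12$. So $\Psi$ has a fixed point $\pi$, and $\tilde h=h(\pi)$ satisfies $E_1\tilde h=0$ and $E_2\tilde h=r_g(\tilde h_\varphi)$.

The corresponding control is

$$f_*+\tilde h_f=(1-s)(f_*+h_f)+s\big(f_*+s^{-1}(R\pi)_f\big).$$

The function $s^{-1}(R\pi)_f$ vanishes outside $I$ and is bounded by $1/N$. The control is thus a convex combination of two admissible controls, and $v_*+\tilde h$ is feasible.

(ii) *Comparison.* By construction,

$$\|\tilde h-h\|_V\le K\theta,\qquad\|\tilde h\|_V\le Kd\le\sigma,\qquad D(\tilde h)=(1-s)D(h)\le D(h).$$

From (G) and (3.8) we obtain

$$\sigma d^2-Kd\theta\le\sigma\|\tilde h\|_V^2\le\Phi_*(\tilde h)+Kd^3\le\Phi_*(h)+Kd\theta .$$

Therefore $\Phi_*(h)\ge\sigma d^2-Kdr-Kd^3$. We have $Kd^3\le\sigma d^2/4$, and Young's inequality handles the term $Kdr$. □

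For the rest of the section we suppose that

$$0<\rho\le\sigma/K_0,\qquad\omega\le\rho/K_0 . \tag{5.1}$$

None of the generic constants $K$ below depends on $K_0$. We choose $K_0$ so large that the finitely many absorptions in the proofs are valid.

The next proof compares objective values, as is customary in stability theory under a growth condition [5, Section 4.4].

**Lemma 5.2** *Problem $(\mathrm{QP}_\rho)$ has a global solution. Every global solution $v_+$ satisfies*

$$\|v_+-v_*\|_V\le K\eta/\sigma\le\omega,\qquad\|\varphi_+-\varphi_c\|_2<\rho .$$

*In particular, $v_+$ is a local minimizer of (QP).*

**Proof:** (i) *A comparison point.* By (4.4),

$$\|B_cz\|_2\le\|B_c\|_3\|z\|_6\le K\omega\|z\|_{W_2}.$$

The equation $\pi=\pi_s+B_c(R\pi)_\varphi$ can therefore be solved by a Neumann series, and $\|\pi\|_2\le K\eta$. The point $h^0=R\pi$ satisfies

$$\|h^0\|_V+\|h^0_f\|_\infty\le K\eta\le1/N,\qquad\|h^0_\varphi-e\|_2\le K\omega<\rho .$$

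Since $h^0_f$ vanishes outside $I$, the point $v_*+h^0$ is feasible for $(\mathrm{QP}_\rho)$. Moreover $D(h^0)=0$, so $\Phi_c(h^0)\le K\eta^2$.

(ii) *A rough bound and existence.* Let $v_*+h$ be feasible for $(\mathrm{QP}_\rho)$ with $\Phi_c(h)\le\Phi_c(h^0)$, and put $d=\|h\|_V$. Then

$$\|E_2h\|_2\le K(\omega d+\eta). \tag{5.2}$$

Inserting this into (2.4) and absorbing $K\omega d$ gives $d\le K(\|h\|_2+\eta)$. We can write

$$\Phi_c(h)=D(h)+\tfrac12|h|_J^2+\tfrac12\langle\psi_cg''(\varphi_c),h_\varphi^2\rangle+\langle\pi_a,h_\varphi\rangle .$$

Here $D(h)\ge0$ and $\|h_\varphi\|_2\le\rho+\|e\|_2\le2\rho$. By (3.6) and (4.4),

$$d^2\le K\big(|h|_J^2+\eta^2\big)\le K\big(\eta^2+\rho d+\eta d\big).$$

Since $\eta\le\rho$, we conclude that $d\le K\rho\le\sigma/K_2$.

This sublevel set is thus nonempty and bounded. The feasible set is closed and convex, and $\Phi_c$ is weakly sequentially lower semicontinuous. Hence a global solution exists, and all global solutions lie in the sublevel set.

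(iii) *The sharp bound.* Lemma 5.1 applies to $h$. Together with (4.3), (4.4), (5.2) and $\omega\le\sigma/K_0$, it gives

$$K\eta^2\ge\Phi_c(h)\ge\frac\sigma2d^2-\frac K\sigma\big(\omega^2d^2+\eta^2\big)-K\omega d^2-K\eta d\ge\frac\sigma4d^2-\frac K\sigma\eta^2 .$$

Thus $d\le K\eta/\sigma\le K\omega/K_0\le\omega$. Finally, $\|h_\varphi-e\|_2\le C\omega<\rho$. □

**Lemma 5.3** *Every global solution $v_+$ of $(\mathrm{QP}_\rho)$ and its multiplier satisfy*

$$\|\lambda_+-\lambda_*\|_\Lambda+\|f_+-f_*\|_\infty\le K\eta/\sigma .$$

**Proof:** Let $h=v_+-v_*$, $d=\|h\|_V$ and $\hat\lambda=(\hat p,\hat\psi)=\lambda_+-\lambda_*$. Subtracting (3.1) from (4.5) gives

$$A_1\hat\lambda=\alpha h_u,\qquad A_2\hat\lambda=B_c\hat\psi+\big(\beta+\psi_cg''(\varphi_c)\big)h_\varphi+\pi_a . \tag{5.3}$$

By (4.4) and (2.6),

$$\|A\hat\lambda\|_2\le K\big(\omega\|\hat\lambda\|_\Lambda+d+\eta\big),\qquad\|\hat p\|_\infty\le K\big(\|\hat\lambda\|_\Lambda+d\big). \tag{5.4}$$

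To use (3.3) we must bound $\hat p$ on $I$, where $f_+=P_F(f_*-\hat p/\gamma)$. At points of $I$ with $|\hat p|\le\gamma/N$ we have $|\hat p|=\gamma|h_f|$. At all other points of $I$ we have $N|h_f|\ge1$. In both cases $|\hat p|\le\gamma|h_f|+N|h_f||\hat p|$, so

$$\|\hat p\|_{L^2(I)}\le\gamma d+Nd\,\|\hat p\|_\infty .$$

Since $d\le\omega\le1$, (3.3) and (5.4) now give

$$\|\hat\lambda\|_\Lambda\le K\omega\|\hat\lambda\|_\Lambda+K(d+\eta).$$

We absorb the first term on the right and apply Lemma 5.2. The bound for the control follows from $|h_f|\le|\hat p|/\gamma$ and (5.4). □

**Lemma 5.4** *In the situation of Lemma 5.3,*

$$\|v_+-v_*\|_{V_q}+\|\lambda_+-\lambda_*\|_{\Lambda_q}\le K\eta/\sigma .$$

**Proof:** We first check that $h_\varphi,\hat\psi\in L^{3q}$. For $q\le10/3$ this follows from $W_2\subset L^{10}$. For $q>10/3$ the coefficients $B_c$ and $\psi_cg''(\varphi_c)$ belong to $L^5$. The right hand sides in (4.2) and (5.3) then belong to $L^{10/3}$, and Lemma 2.4 gives $h_\varphi,\hat\psi\in W_{10/3}\subset L^\infty$.

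It follows that $E_2h\in L^q$, so $h\in V_q$. Then $A\hat\lambda\in L^q\times L^q$, so $\hat\lambda\in\Lambda_q$. Lemma 2.4 with $r=q$, together with (4.4), (2.1) and Lemmas 5.2 and 5.3, yields

$$\|h\|_{V_q}\le K\eta/\sigma+K\omega\|h\|_{V_q},\qquad\|\hat\lambda\|_{\Lambda_q}\le K\eta/\sigma+K\|h\|_{V_q}+K\omega\|\hat\lambda\|_{\Lambda_q}.$$

The terms containing $\omega$ can be absorbed. □

## 6 Local Convergence with a Polynomial Radius

Recall that $\omega=\|\varphi_c-\varphi_*\|_{3q}+\|\psi_c-\psi_*\|_{3q}$. We measure the error of the new iterate by

$$\mathcal E(v,\lambda)=\|v-v_*\|_{V_q}+\|f-f_*\|_\infty+\|\lambda-\lambda_*\|_{\Lambda_q}.$$

**Theorem 6.1** *There are an absolute constant $m$ and a constant $C=C(\Omega,T,q)$ such that the following holds with $K_0=CN^m$ whenever (A1)–(A4) and (S) are satisfied.*

*(i) Assume (G), and let $0<\rho\le\sigma/K_0$ and $\omega\le\rho/K_0$. Then $(\mathrm{QP}_\rho)$ has a global solution. Every global solution $v_+$ is a local minimizer of (QP), and*

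$$\mathcal E(v_+,\lambda_+)\le\frac{K_0}\sigma\,\|\varphi_c-\varphi_*\|_{3q}\;\omega . \tag{6.1}$$

*(ii) Under the assumptions of (i), the iteration started at $(\varphi_c,\psi_c)$ with fixed $\rho$ is well defined. For any choice of the global solutions, the errors $\mathcal E_k=\mathcal E(v_k,\lambda_k)$ tend to zero and satisfy $\mathcal E_{k+1}\le K_0\sigma^{-1}\mathcal E_k^2$ for $k\ge1$.*

*(iii) Assume (3.9) instead of (G), and let $\omega\le\sigma_*/K_0$. Then the unrestricted problem (QP) has exactly one solution. Estimate (6.1) and the conclusions of (ii) hold for the unrestricted method, with $\sigma_*$ in place of $\sigma$.*

**Proof:** Lemmas 5.2–5.4 give (i), with a constant $K$ in (6.1) that does not depend on $K_0$.

Let $\omega_+$ be the value of $\omega$ at the new iterate. By (2.1) and (5.1),

$$\omega_+\le C\,\mathcal E(v_+,\lambda_+)\le K\omega^2/\sigma\le\omega/2 .$$

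Thus (5.1) is preserved, and (ii) follows by induction.

For (iii), Theorem 3.3(ii) gives (G) with $\sigma=\sigma_*/K$. Parts (i) and (ii), with the largest admissible $\rho$, therefore apply if $\omega\le\sigma_*/K$ for a suitable $K$.

The difference $k$ of two feasible points of (QP) satisfies $E_1k=0$ and $E_2k=B_ck_\varphi$. By (3.10) and (4.4), the second derivative of $\Phi_c$ in the direction $k$ is

$$H(k)+\langle\Gamma_c,k_\varphi^2\rangle\ge\Big(\frac{\sigma_*}K-\frac{K\omega^2}{\sigma_*}-K\omega\Big)\|k\|_V^2 .$$

After $K_0$ is enlarged once more, the factor is positive for $\omega\le\sigma_*/K_0$. So (QP) is strictly convex, and the local minimizer from (i) is its only solution. □

We record the cases in which the results of Section 3 remove hypotheses.

**Corollary 6.2** *Assume (A1)–(A3).*

*(i) Let $v_*$ satisfy (A4) or be a global minimizer. If $F=\mathbb R$, or if (3.2) holds with $\chi$ and $\mu$ as in Theorem 3.1, then Theorem 6.1 holds without assumption (S), with other values of $C$ and $m$.*

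*(ii) Let $F=\mathbb R$, $q=2$ and $\delta\in(0,1)$. There is $K_0=CN^m$ such that, with probability at least $1-\delta$, the following is true for the target (3.11). Problem (P) has a unique global minimizer $v_*$. The method with $\rho=\delta/K_0$ converges quadratically to $v_*$ from every starting point with*

$$\|\varphi_c-\varphi_*\|_6+\|\psi_c-\psi_*\|_6\le\delta/K_0^2,$$

*and (6.1) holds with $\delta$ in place of $\sigma$.*

**Proof:** By Lemma 2.3 and Theorem 3.1, (A1)–(A4) and (S) hold with some $N_*=K$ in place of $N$. This proves (i). In (ii), the same $N_*$ works for all targets (3.11). Theorem 3.4 gives (G) with $\sigma=\delta/K$, and Theorem 6.1 applies. □

Suppose that the bounds in (A2) and (A3) are powers of the inverse interface thickness. For fixed $\delta$, the radius in part (ii) is then at least a constant times a power of the thickness. The same is true in part (i) for global minimizers, provided that $\sigma$ is bounded below by such a power.

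The final result shows where exponential behavior does occur. Consider the data

$$T=\kappa=\alpha=\beta=\gamma=1,\quad\ell=\tfrac12,\quad\xi^2=\tau\le\tfrac1{100},\quad g(z)=z-z^3,\quad u_0=\varphi_0=u_d=\varphi_d=0 . \tag{6.2}$$

If $0\in F$, then $v_*=0$ is the global minimizer and $\lambda_*=0$. Assumptions (A1)–(A4) hold with $N=1/\tau$, and (3.9) holds with $\sigma_*=1$. Let $\hat J(f)$ denote the objective as a function of the control alone.

**Theorem 6.3** *Let the data be given by (6.2).*

*(i) Let $F=\mathbb R$. The unrestricted Lagrange–SQP–Newton method converges quadratically whenever $\omega\le\tau^m/C$. On the other hand, there is a constant control $f_c\in[0,17e^{-1/(16\tau)}]$ at which $\hat J''(f_c)$ is not positive semidefinite. The quadratic Taylor model of $\hat J$ at $f_c$, which is the subproblem of [9], therefore has no local minimizer.*

*(ii) Let $F=[0,1]$, $\varphi_c\equiv e^{-1/(24\tau)}$ and $\psi_c=0$. Then every feasible point of (QP) satisfies $\|\varphi-\varphi_*\|_2^2\ge8|\Omega|$. Hence Theorem 6.1 is false without (S).*

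**Proof:** (i) The first assertion follows from Corollary 6.2(i) and Theorem 6.1(iii).

For a constant control $f\equiv s\in[0,\frac14]$, the state does not depend on $x$ and satisfies

$$u=st-\tfrac14\varphi,\qquad\tau\varphi'=\tfrac12\varphi-\varphi^3+2st,\qquad\varphi(0)=0 .$$

By comparison, $0\le\varphi\le1$ and $|u|\le\frac14$. The smooth function $j(s)=\hat J(s)$ thus satisfies $j(0)=0$ and $j(s)\le|\Omega|$.

Let $s=s_0=e^{-1/(16\tau)}$, so that $17s_0\le\frac14$. As long as $\varphi\le\frac12$, we have $\tau\varphi'\ge\frac14\varphi+2s_0t$. If this held on all of $[0,\frac12]$, we would get the contradiction

$$\varphi(\tfrac12)\ge e^{1/(16\tau)}\int_0^{1/4}\frac{2s_0t}\tau\,dt=\frac1{16\tau}>\frac12 .$$

So $\varphi$ reaches $\frac12$ before $t=\frac12$. It then stays above this level, because $\varphi'>0$ wherever $\varphi=\frac12$. Hence $j(s_0)\ge|\Omega|/16$.

Convexity of $j$ on $[0,17s_0]$ would imply $j(s_0)\le j(17s_0)/17\le|\Omega|/17$. Therefore $j''<0$ somewhere in this interval.

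(ii) Put $s=e^{-1/(24\tau)}\le\frac14$, and let bars denote means over $\Omega$. Since $f\ge0$, equation (1.1) gives $\bar u+\frac14\bar\varphi\ge0$. By (4.1),

$$\tau\bar\varphi'=(1-3s^2)\bar\varphi+2s^3+2\bar u\ge\big(\tfrac12-3s^2\big)\bar\varphi+2s^3 .$$

Thus $\bar\varphi\ge0$ and $\tau\bar\varphi'\ge\frac14\bar\varphi+2s^3$. For $t\ge\frac12$ this yields

$$\bar\varphi(t)\ge8s^3\big(e^{t/(4\tau)}-1\big)\ge4s^3e^{1/(8\tau)}=4 .$$

The lower bound follows from Jensen's inequality. Since $\omega=Cs$ is smaller than any power of $\tau$ as $\tau\to0$, this bound is incompatible with (6.1) for $K_0=C\tau^{-m}$. □

## 7 Appendix

**Proof of Lemma 2.2:** Replacing $z$ by $z-z_0$ adds $\nu\Delta z_0$ to $s$, so we may assume $z_0=0$. The function $y(x,t)=z(x,t/\nu)$ solves $y_t-\Delta y=\tilde s$ on $\Omega\times(0,\nu T)$, where $\tilde s(x,t)=\nu^{-1}s(x,t/\nu)$. Extend $\tilde s$ by zero, continue $y$ as a solution up to the time $S=\lceil\nu T\rceil$, and put $y=0$ for $t<0$.

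We use maximal regularity for the Neumann heat equation on a bounded $C^2$ domain; see [21, Chapter IV, §9] and [13]. It states that, on a bounded time interval, the solution with zero initial value and right hand side in $L^r$ belongs to $W^{2,1}_r$. On an interval of length two, its norm is at most $C(\Omega,r)$ times that of the right hand side.

Let $\theta$ be smooth, with $\theta(t)=0$ for $t\le-2$ and $\theta(t)=1$ for $t\ge-1$. We apply this estimate to $\theta(t-j)y$ on $(j-2,j)$, for $j=1,\dots,S$. It gives

$$\|y\|_{W_r^{2,1}(\Omega\times(j-1,j))}\le C\big(\|\tilde s\|_{L^r(\Omega\times(j-2,j))}+\|y\|_{L^r(\Omega\times(j-2,j))}\big).$$

The Neumann heat semigroup is contractive in $L^r(\Omega)$. Hence $\|y\|_{L^r(\Omega\times(0,S))}\le S\|\tilde s\|_{L^r(\Omega\times(0,S))}$. Summing the $r$th powers over $j$, we obtain

$$\|y\|_{W_r^{2,1}(\Omega\times(0,S))}\le C(1+S)\|\tilde s\|_{L^r(\Omega\times(0,S))}.$$

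In the original time variable this reads

$$\|z\|_{W_r}\le C(1+\nu T)(1+\nu^{-1})\|s\|_r\le K\|s\|_r .\qquad\square$$
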